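\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Waiting before Serving Revisited: A Short Proof of the Average and Peak Age Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the formulas of Zou, Ozel and Subramaniam for the average Age of Information (AoI) and the average peak AoI in non-preemptive M/GI/1/1 and M/GI/1/$2^*$ queues with deterministic waiting before service. Arrivals are Poisson, and service times are i.i.d.\ with finite mean. One argument covers both queues and both metrics. Between two service starts, the area under the age curve is a triangle plus two rectangles with independent sides. The mean age of a packet entering service, multiplied by the arrival rate, is the probability that it has replaced another packet, and this probability can be read off the service rule. No stationary state probability or residual time is needed, and no transform of a waiting time or cycle length has to be derived. The formulas hold as almost sure limits, with infinite average AoI when the service time has infinite variance.
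\end{abstract}

\section{Introduction}

The Age of Information (AoI) at a monitor is the time since the generation of the newest update it has received. Its average is usually found by cutting the area under the age curve into simple pieces, as in \cite{kaul}. Reference \cite{costa} shows that discarding packets can reduce the age, and analyzes the M/M/1/1 and M/M/1/$2^*$ queues. For general service times and no deliberate waiting, age distributions are obtained in \cite{inoue} from a sample path formula and in \cite{kesidis} from Palm and Markov renewal theory. Reference \cite{sun} shows that a source which controls its sampling times can gain by waiting.

Zou, Ozel and Subramaniam \cite{zou} place the waiting at the server. Their main result is a set of closed form expressions for average AoI and average peak AoI in M/GI/1/1 and M/GI/1/$2^*$ queues with deterministic waiting. They pass to auxiliary queues in which every packet is served, and compute the correlation between inter-arrival time and system time separately for each state that an arrival can find. The calculation takes two sections and seven appendices. We know of no other proof of the full result.

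Among later works, the closest is that of Xu, Hou and Gautam \cite{xhg} on single buffer queues whose server takes repeated vacations. Their service rule is different, but their method can be adapted to the model of \cite{zou}, and it is the simplest earlier route that we know. They cut time at service starts, as we do, and the two three-term formulas in our Lemma~\ref{lm:age} appear for their model in \cite[Eqs.~(1)--(2)]{xhg}. To evaluate the terms, they derive for each policy the Laplace transforms of the cycle length and of the time for which the buffer is occupied. The second of these gives the mean wait of a served packet through an identity of Xu and Gautam \cite[Lemma~1]{xg}.

In this paper, we prove the whole result of \cite{zou} without finding either distribution. We read the identity of \cite{xg} as a statement about the probability that a cycle admits exactly one packet. This event can happen in only two ways, and they account for the two exponential terms in the answer. We obtain the three-term formulas from a single linear expression for the age within a cycle, and we treat both queues at once by letting the admission rate during service be either zero or the full arrival rate. The proof is in Section~\ref{sec:main}. It uses only basic properties of the Poisson process and the strong law of large numbers; the results just credited are proved here in the form needed.

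\section{The Model}

Packets arrive at a single server according to a Poisson process of rate $\lambda>0$, and each is stamped with its arrival time. Service times are positive, i.i.d.\ and independent of the arrivals. A generic service time $S$ has $\E[S]<\infty$ and need not have a density. Service is never interrupted. The system starts empty, with a finite age at the receiver.

\subsection{Deterministic Waiting Policy}

Fix $\epsilon_I,\epsilon_B\geq 0$. In the M/GI/1/1 scheme, packets that arrive during a service are lost, and all others are \textit{admitted}. In the M/GI/1/$2^*$ scheme, all packets are admitted. An admitted packet replaces any packet that is waiting for service.

An arrival to an empty system begins a wait of length $\epsilon_I$. A service completion that leaves a packet behind begins a wait of length $\epsilon_B$; this occurs only in M/GI/1/$2^*$. Replacements do not restart a wait. When the wait ends, the packet then held enters service.

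The two schemes thus differ only in the rate at which packets are admitted during a service:
\begin{align}\label{eq:gamma}
\gamma=0 \ \text{ for M/GI/1/1}, \qquad \gamma=\lambda \ \text{ for M/GI/1/}2^*.
\end{align}
We write
\begin{align}
M_0=\E[e^{-\gamma S}],\qquad M_1=\E[Se^{-\gamma S}],\qquad \delta=\frac{1}{\lambda}+\epsilon_I-\epsilon_B .
\end{align}
In the notation of \cite{zou}, $M_0$ and $M_1$ are $MGF^{(S)}_{\gamma}$ and $MGF^{(S,1)}_{\gamma}$.

The age $\Delta(t)$ is $t$ minus the stamp of the last packet delivered by time $t$. Let $P_n$ be the age just before the $n$th delivery. Average AoI and average peak AoI are
\begin{align}\label{eq:limits}
\overline{\Delta}=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt,\qquad
\overline{P}=\lim_{N\to\infty}\frac1N\sum_{n=1}^N P_n .
\end{align}
These are denoted by $\E[\Delta]$ and $\E[PAoI]$ in \cite{zou}. The existence of the limits is part of what we prove.

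\subsection{Service Cycles}

Let the $n$th service start at time $b_n$, last for $S_n$, and carry the stamp $u_n$. We call $(b_n,b_{n+1}]$ the $n$th \textit{cycle}, and set
\begin{align}
Y_n=b_{n+1}-b_n,\qquad A_n=b_n-u_n .
\end{align}
Thus $A_n$ is the age of the packet when its service starts. At time $b_n$ the system holds no other packet, so $0\leq A_{n+1}\leq Y_n$. For the same reason, the triple
\[
C_n=(S_n,Y_n,A_{n+1})
\]
is a fixed function of $S_n$ and of the arrivals in the $n$th cycle, timed from $b_n$. The Poisson process starts afresh at the stopping time $b_n$. Hence $C_1,C_2,\ldots$ are i.i.d. We write $(S,Y,A)$ for a generic triple.

\section{Average AoI and Average Peak AoI for Both Schemes with Waiting}
\label{sec:main}

In this section, we first compute three moments of a cycle and then express both metrics through them.

\subsection{Moments of a Cycle}

\begin{Lemma}\label{lm:cycle}
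We have $\E[Y]=y_1$, $\E[Y^2]=y_2$ and $\E[A]=(1-q)/\lambda$, where
\begin{align}
y_1&=\E[S]+\epsilon_B+\delta M_0, \label{eq:y1}\\
y_2&=\E[(S+\epsilon_B)^2]+2\delta(M_1+\epsilon_BM_0)+\Big(\delta^2+\frac1{\lambda^2}\Big)M_0, \label{eq:y2}\\
q&=M_0e^{-\lambda\epsilon_I}+\gamma M_1e^{-\lambda\epsilon_B}. \label{eq:q}
\end{align}
\end{Lemma}

\begin{IEEEproof}
Let $K$ be the number of packets admitted during the service. Given $S$, it is Poisson with mean $\gamma S$, so
\[
\Pr[K=0]=M_0,\qquad \Pr[K=1]=\gamma M_1,\qquad \E[S\ind_{\{K=0\}}]=M_1 .
\]
The time $X$ from the end of the service to the next arrival is exponential with rate $\lambda$ and independent of $(S,K)$. The waiting policy says that
\[
Y=S+\epsilon_B+\ind_{\{K=0\}}\,(X+\epsilon_I-\epsilon_B).
\]
The term in parentheses has mean $\delta$ and variance $1/\lambda^2$. This gives (\ref{eq:y1}) and (\ref{eq:y2}).

Let $W$ be the time from the first admission in the cycle to the end of the cycle. It is determined by $S$ and the time of that admission. Given $W$, later arrivals are therefore still Poisson with rate $\lambda$, and in both schemes all of them are admitted until the cycle ends. We have $A\leq W$, and for $0\le x<W$ we have $A>x$ exactly when the last $x$ time units of the cycle contain no arrival. Hence
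\begin{align}\label{eq:replace}
\lambda\E[A\mid W]=\int_0^W\lambda e^{-\lambda x}dx=1-e^{-\lambda W}
=\Pr[\text{the cycle admits a second packet}\mid W].
\end{align}
So $1-\lambda\E[A]$ is the probability that the cycle admits exactly one packet. This happens when $K=0$ and nothing arrives in the wait $\epsilon_I$, or when $K=1$ and nothing arrives in the wait $\epsilon_B$. The two probabilities add up to $q$.
\end{IEEEproof}

\subsection{AoI Evolution over a Cycle}

\begin{Lemma}\label{lm:age}
Almost surely,
\begin{align}
\overline{\Delta}=\E[S]+\E[A]+\frac{\E[Y^2]}{2\E[Y]},\qquad
\overline{P}=\E[S]+\E[A]+\E[Y].
\end{align}
\end{Lemma}

\begin{IEEEproof}
Let $n\geq3$. The $n$th delivery advances the stamp at the receiver by
\[
D_n=u_n-u_{n-1}=Y_{n-1}+A_{n-1}-A_n\geq 0,
\]
which has mean $\E[Y]$. The receiver holds $u_{n-1}$ during the $n$th service and $u_n$ for the rest of the cycle, so
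\begin{align}\label{eq:path}
\Delta(b_n+x)=x+A_n+D_n\ind_{\{x<S_n\}},\qquad 0<x<Y_n .
\end{align}
The area $Q_n$ under the age curve in this cycle and the peak $P_n$ are therefore
\begin{align}\label{eq:area}
Q_n=\tfrac12Y_n^2+A_nY_n+D_nS_n,\qquad P_n=S_n+A_n+D_n .
\end{align}
The pair $(A_n,D_n)$ is determined by earlier cycles and is independent of $(S_n,Y_n)$. Thus
\[
\E[Q_n]=\tfrac12\E[Y^2]+(\E[A]+\E[S])\,\E[Y],\qquad \E[P_n]=\E[S]+\E[A]+\E[Y].
\]

Both $Q_n$ and $P_n$ are fixed nonnegative functions of $(C_{n-2},C_{n-1},C_n)$, so each sequence is i.i.d.\ along every residue class modulo $3$. By the strong law, their sample means converge to these expectations, finite or not. Also $b_n/n\to\E[Y]\in(0,\infty)$. The time average in (\ref{eq:limits}) thus tends to $\E[Q_3]/\E[Y]$ along $T=b_n$. The same limit holds for all $T$, because $\Delta\geq0$ and $b_{n+1}/b_n\to1$.
\end{IEEEproof}

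\subsection{Closed Form Expressions}

Substituting Lemma~\ref{lm:cycle} into Lemma~\ref{lm:age} proves the main result of \cite{zou} in the following form.

\begin{Theorem}\label{th:main}
Consider either scheme with Poisson arrivals of rate $\lambda>0$, positive i.i.d.\ service times of finite mean that are independent of the arrivals, and deterministic waits $\epsilon_I,\epsilon_B\geq0$. Let $\gamma$ be as in (\ref{eq:gamma}) and $y_1,y_2,q$ as in (\ref{eq:y1})--(\ref{eq:q}). Then, almost surely,
\begin{align}\label{eq:main}
\overline{\Delta}=\E[S]+\frac{1-q}{\lambda}+\frac{y_2}{2y_1},\qquad
\overline{P}=\E[S]+\frac{1-q}{\lambda}+y_1 .
\end{align}
In particular, $\overline{\Delta}$ is finite if and only if $\E[S^2]$ is finite.
\end{Theorem}

For M/GI/1/1 we have $M_0=1$ and $M_1=\E[S]$. The parameter $\epsilon_B$ cancels, $y_1=\E[S]+\frac1\lambda+\epsilon_I$, and (\ref{eq:main}) reads
\begin{align}
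\overline{\Delta}&=\E[S]+\frac{1-e^{-\lambda\epsilon_I}}{\lambda}+\frac{y_1}{2}+\frac{\mathrm{Var}(S)+\lambda^{-2}}{2y_1}, \label{eq:avg11}\\
\overline{P}&=2\E[S]+\epsilon_I+\frac{2-e^{-\lambda\epsilon_I}}{\lambda}. \label{eq:peak11}
\end{align}
For M/GI/1/$2^*$, the second formula in (\ref{eq:main}) reads
\begin{align}\label{eq:peak12}
\overline{P}=2\E[S]+M_0\epsilon_I+(1-M_0)\epsilon_B+\frac{1+M_0-M_0e^{-\lambda\epsilon_I}}{\lambda}-M_1e^{-\lambda\epsilon_B}.
\end{align}
Equations (\ref{eq:peak11}) and (\ref{eq:peak12}) are the final expressions of \cite[Secs.~III-B and IV-B]{zou}, and they increase with each wait that appears in them. Average AoI is left in \cite{zou} as a sum over system states. The Appendix, which is not needed for the proof, matches that sum with (\ref{eq:main}).

\section{Numerical Examples and Discussion}

\subsection{Two Examples}

As a check, take M/GI/1/$2^*$ with $\lambda=1$, exponential service of mean $1$ and no waiting. Then $q=3/4$, $y_1=3/2$ and $y_2=7/2$, so $\overline{\Delta}=29/12$. This is the mean of the age density given for that queue in \cite[Sec.~1]{kesidis}.

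The compact form also shows how waiting acts. In (\ref{eq:avg11}), only the last term decreases with $\epsilon_I$, and it is large when the service variance is large. For $\lambda=1$, $\E[S]=9$ and $\mathrm{Var}(S)=224$, the waits $\epsilon_I=0,1,5$ give $\overline{\Delta}\approx25.25$, $25.36$, $24.99$. Here a short wait hurts and a longer one helps. The quasi-convexity observed in the experiments of \cite[Sec.~V]{zou} therefore does not hold for all parameters.

\subsection{Comparison with Earlier Derivations}

The proof in \cite{zou} follows a typical arriving packet. Such a packet lands inside a cycle, so one needs state probabilities, residual times, and a case analysis for the next arrival. There are seven states over the two schemes, and each is treated once for average AoI and again for peak AoI. At a service start there is only one possible state, and none of these objects arises.

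The method of \cite{xhg} shares this advantage. Relative to that method, the present proof saves the following steps.

\begin{enumerate}
\item In \cite{xhg}, the transforms of $W$ and $Y$ are derived for each policy, and moments are recovered by differentiation. This is most of the work there. Here the law of $W$ is never found, because (\ref{eq:replace}) turns the required mean into the probability of a simple event. One calculation with the count $K$ gives all three moments for both schemes. Interpreting a transform value as the probability of no Poisson event is the classical idea of collective marks \cite[Ch.~7]{kleinrock}.

\item The relation between $A$ and $W$ is proved in \cite{xg,xhg} by conditioning on the number of arrivals, using order statistics and summing a series. Here it is one integral, obtained by looking backward from the service start. The same backward view is used for zero waiting in \cite[proof of Lemma~3]{kesidis}.

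\item Average AoI is obtained in \cite{xhg}, as in \cite{inoue}, from a difference of two second moments, with ergodicity assumed. The three terms of $Q_n$ in (\ref{eq:area}) are nonnegative and correspond one by one to the terms of the answer. No second moments have to cancel, so infinite variance needs no separate treatment, and the ordinary strong law gives convergence.
\end{enumerate}

\section{Conclusions}

In this paper, we gave a self-contained proof of the average AoI and average peak AoI formulas for non-preemptive M/GI/1/1 and M/GI/1/$2^*$ queues with deterministic waiting and finite mean service time. Besides the arrival rate and the mean service time, the two metrics depend only on the first two moments of the time between service starts and on the probability that exactly one packet is admitted in that time. All three follow directly from the waiting policy.

\appendix[Agreement with the Earlier Expressions for Average AoI]

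This appendix only translates between the two forms of the answer. Section and appendix labels refer to the arXiv version of \cite{zou}. Assume $\E[S^2]<\infty$, and put $m=\E[S]$, $\ell=1/\lambda$ and $L=\E[e^{-\lambda S}]$.

After collecting terms, the functions $g_{1/1}$ and $g_{1/2^*}$ of \cite[Apps.~B and E]{zou} both have the form
\[
g(r)=\ell(r+m-2\ell)+e^{-\lambda r}\big((r+\ell)y_1+c\big),
\]
with $c=\ell^2L$ for M/GI/1/1 and $c=\ell^2L+\delta M_1$ for M/GI/1/$2^*$. Consequently,
\[
H(\epsilon)\triangleq g(\epsilon)+\lambda\int_0^\epsilon g(r)\,dr
=\ell m-2\ell^2+c+\frac{\epsilon^2}{2}+(m-\ell)\epsilon+\ell y_1(2-e^{-\lambda\epsilon}).
\]
We integrate $g$ directly because the antiderivatives displayed in \cite[Apps.~B and F]{zou} have a misprint: in the term $2MGF^{(S)}_\lambda(\cdots+3x)$, the summand $3x$ should be $3x/2$.

The residual service time $R$ used in \cite{zou} has density $\Pr[S>r]/m$, so
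\[
m\E[R]=\tfrac12\E[S^2],\quad m\E[e^{-\lambda R}]=\ell(1-L),\quad
m\E[Re^{-\lambda R}]=\ell^2(1-L)-\ell\,\E[Se^{-\lambda S}].
\]
Insert these values and the state probabilities into the expressions for average AoI in \cite[Secs.~III-A and IV-A]{zou}, and multiply by $y_1$. The result is
\begin{align}\label{eq:match}
\ell y_1+M_0H(\epsilon_I)+(1-M_0)H(\epsilon_B)+\tfrac12\E[S^2]+B,
\end{align}
where the remaining busy state terms are
\[
B=\begin{cases}
m(\epsilon_I+m-\ell)+\ell^2(1-L), & \text{M/GI/1/1},\\[2pt]
(\epsilon_B+m-2\ell)\big(m-\ell(1-L)\big)+y_1e^{-\lambda\epsilon_B}\big(\ell(1-L)-M_1\big), & \text{M/GI/1/}2^*.
\end{cases}
\]
In both schemes, the terms of (\ref{eq:match}) containing $e^{-\lambda\epsilon_I}$ or $e^{-\lambda\epsilon_B}$ sum to $-\ell y_1q$, and the others sum to $y_1(m+\ell)+y_2/2$. Dividing by $y_1$ gives the first formula in (\ref{eq:main}).

\end{document}
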